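\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bbet}{\boldsymbol{\beta}}
\newcommand{\hbet}{\hat{\boldsymbol{\beta}}}
\newcommand{\ebet}{\bar{\boldsymbol{\beta}}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}

\title{\textbf{A Short Consistency Proof for Logistic Regression Ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split logistic regression fits several sparse classifiers jointly and averages their linear predictors. Christidis, Van Aelst and Zamar showed that this ensemble is consistent in high dimensions, using a localization argument and a concentration inequality for empirical processes. We give a self-contained proof of about one page that needs neither. It applies to fixed and random designs, permits a smaller sparsity penalty, and yields convergence of the excess risk in mean. Short supplements treat intercepts and bounded dimension, which the original argument leaves out, and recover the original finite-sample bound. Examples show that three conditions missing from the printed statement of the theorem cannot be dropped.
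\end{abstract}

\noindent{\it Keywords:} Elastic net; Excess risk; Logistic loss; Oracle inequality; Split modeling.

\section{Introduction}

Gene expression studies typically measure thousands of predictors on a few dozen samples, and many different sparse classifiers can fit such data about equally well. Split logistic regression, proposed by \citet{CVZ}, henceforth CVZ, fits several of them at once and penalizes their overlap. The main theorem of CVZ says that the averaged classifier is consistent even when the number of predictors $p$ is nearly exponential in the sample size $n$, whatever the correlations between the predictors.

The difficulty in proving this is one of scale. An $\ell_1$ penalty with weight $\lambda$ immediately confines the estimator to an $\ell_1$ ball of radius $1/\lambda$. On that ball, however, the standard bound on the gap between expected and empirical risk has order $\lambda^{-1}\sqrt{\log(p)/n}$, which does not vanish for the prescribed $\lambda$. Most of the original proof is spent showing that the fitted models lie in much smaller balls.

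We show that the large ball is good enough, provided the penalty is subtracted from the gap before the maximum is taken. The Lipschitz property of the loss lets us replace the gap by a linear function $\bW^T\bbet$. The maximum is then exactly $(\|\bW\|_\infty-\lambda)_+/\lambda$, and its mean is small. Since we only need a mean, no concentration inequality for the supremum is required.

Section~\ref{sec:review} reviews earlier arguments and the ideas we borrow from them. Section~\ref{sec:model} defines the estimator and states the theorem, and Section~\ref{sec:discussion} compares the proofs. The new proof is given in full in Appendix~\ref{app:main}.

\section{Consistency of High-Dimensional Classifiers}\label{sec:review}

\subsection{Sparse Methods}

For a fixed design, the random part of the logistic loss is linear in the coefficients. The usual Lasso argument, which combines optimality with H\"older's inequality, then applies directly; see \citet{Kwemou} for oracle inequalities in this setting. For a random design this linearity is lost. The standard treatment \citep{vdG08,BvdG} bounds the expected supremum of the empirical process on a small ball by symmetrization and contraction \citep{LT}. It then passes to a probability bound with the inequality of \citet{Bousquet}, and places the estimator in the small ball by a convexity argument. This last step is itself a simpler substitute for peeling \citep{vdG07}.

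We use two ideas from learning theory. The first is the proof of the contraction inequality that changes one summand at a time and treats the others as an arbitrary function \citep{MZ}; see also \citet{Maurer}. The second is to keep a negative term inside the supremum. This underlies the offset Rademacher complexity of \citet{LRS}, and \citet[Chapter~6]{Zhang} uses it to obtain bounds in expectation for regularized estimators.

\subsection{Ensemble Methods}

\citet{CLSZ} introduced the diversity penalty for least squares and proved consistency for a fixed design with Gaussian errors. CVZ treat the logistic loss by adapting the general argument of \citet{BvdG}, from whom they quote Lemma~14.20 and Theorem~14.5. They define a population version of the split estimator and interpolate between each fitted model and its population counterpart. After bounding the distance between the two, they repeat the argument at the fitted models. We know of no later proof of their theorem. From this work we keep two steps: comparing the solution with $G$ copies of a single model, and passing to the average by convexity.

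\section{Split Logistic Regression Ensembles}\label{sec:model}

Let $(y_i,\bx_i)\in\{-1,1\}\times\mathbb{R}^p$, $1\le i\le n$, be independent, with $p\ge2$. The predictors may be fixed or random, and the observations need not be identically distributed. We assume throughout that, almost surely,
\begin{equation}\label{eq:design}
\frac1n\sum_{i=1}^n x_{ij}^2\le1,\qquad 1\le j\le p.
\end{equation}
This covers both the standardization in the main text of CVZ and the condition $|x_{ij}|\le1$ in their proof.

The loss $\cL(v,y)=\log(1+e^{-yv})$ is nonnegative, convex and $1$-Lipschitz in $v$. For a nonrandom function $f$, the empirical, expected and excess risks are
\[
\cV_n(f)=\frac1n\sum_{i=1}^n\cL(f(\bx_i),y_i),\qquad
\cV(f)=\E\,\cV_n(f),\qquad
\cE(f)=\cV(f)-\inf_{\mathcal H}\cV,
\]
where $\mathcal H$ is any class of measurable functions containing the linear predictors being fitted. With $S(v)=1/(1+e^{-v})$, the logistic model is
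\begin{equation}\label{eq:model}
\mathbb{P}(y_i=1\mid\bx_i)=S(\beta_0^*+\bx_i^T\bbet^*),\qquad 1\le i\le n.
\end{equation}
Under \eqref{eq:model} the infimum is attained at the true linear predictor, and $\cE(f)$ is the average Kullback--Leibler divergence between the true class probabilities and those given by $S(f)$.

For $G$ models $f_g(\bx)=\beta_0^g+\bx^T\bbet^g$ and tuning parameters $\lambda_s>0$, $\lambda_d\ge0$, split logistic regression minimizes
\begin{equation}\label{eq:objective}
\cJ(f_1,\dots,f_G)=\sum_{g=1}^G\big[\cV_n(f_g)+\lambda_sP_s(\bbet^g)\big]
+\frac{\lambda_d}{2}\sum_{h\ne g}\sum_{j=1}^p|\beta_j^g||\beta_j^h|.
\end{equation}
Here $P_s(\bbet)=\alpha\|\bbet\|_1+\frac{1-\alpha}{2}\|\bbet\|_2^2$, and $h\ne g$ ranges over ordered pairs. Let $\hat f_1,\dots,\hat f_G$ be any measurable choice of global minimizer, and let $\bar f(\bx)=\bar\beta_0+\bx^T\ebet$ be their average. The ensemble prediction is $S(\bar f)$.

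If all labels agree and intercepts are fitted, no minimizer exists, and we set $\bar f\equiv y_1\log n$. In the version \emph{without intercepts}, which is the one CVZ analyze, $\beta_0^*$ and all $\beta_0^g$ are fixed at zero. The following is Theorem~1 of CVZ, and it holds for both versions.

\begin{theorem}\label{thm:main}
Fix $G\ge1$ and $\alpha\in(0,1]$, and suppose that $r_n=\sqrt{\log(p)/n}\to0$. Let \eqref{eq:model} hold with $\|\bbet^*\|_1+\|\bbet^*\|_2^2=o(1/r_n)$. If $\lambda_s,\lambda_d=O(r_n)$ and $\alpha\lambda_s\ge\sqrt8\,r_n$, then
\[
\E\,\cE(\bar f)\to0.
\]
In particular the excess risk tends to zero in probability, so the ensemble prediction is consistent.
\end{theorem}

We have written out three conditions that the printed statement of CVZ omits. Two of them are imposed in their Appendix~A.2: the Euclidean norm is squared there, and $\alpha\lambda_s$ must exceed a threshold that is at least $8G$ times ours. The third is $\alpha>0$. Their argument for $\alpha=0$ uses $\|\mathbf v\|_2^2\ge\|\mathbf v\|_1^2/G$ for $\mathbf v\in\mathbb{R}^p$, which fails when $p>G$. Appendix~\ref{app:examples} shows that the theorem is false if any one of the three conditions is removed.

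\section{Discussion and Future Directions}\label{sec:discussion}

The proof in Appendix~\ref{app:main} has three ingredients: convexity of the loss, its Lipschitz property, and the inequality $\cosh v\le e^{v^2/2}$. It dispenses with the population estimator, the localization radius, the interpolated models, the second pass through the argument, and Bousquet's inequality. The work done by symmetrization and contraction is carried out in one short lemma, which we prove. The result is also sharper under misspecification, since the approximation error enters with constant one instead of two.

Global optimality is used only through the inequality $\cJ(\hat f_1,\dots,\hat f_G)\le\inf_f\cJ(f,\dots,f)$, where $f$ ranges over linear predictors. The right side is a convex elastic net problem. Theorem~\ref{thm:main} therefore also holds for any algorithm that starts at the solution of this problem and never increases $\cJ$. Our results do not cover tuning parameters chosen by cross-validation, which would be a natural next step.

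\section*{Appendix}

The four appendices have the following roles.
\begin{itemize}
\item \textbf{Appendix~\ref{app:main}} proves Theorem~\ref{thm:main} without intercepts and for $p\to\infty$. This is the whole range of the original proof, whose confidence level tends to one with $\lambda_s=O(r_n)$ only if $p\to\infty$.
\item \textbf{Appendix~\ref{app:rest}} adds intercepts and bounded $p$.
\item \textbf{Appendix~\ref{app:prob}} recovers the finite-sample bound of CVZ. It is not needed for Theorem~\ref{thm:main}.
\item \textbf{Appendix~\ref{app:examples}} gives the counterexamples announced in Section~\ref{sec:model}.
\end{itemize}

\appendix

\section{Ensemble Asymptotics}\label{app:main}

\subsection{Preliminaries}

There are no intercepts in this appendix, and we identify $\bbet$ with the function $\bx\mapsto\bx^T\bbet$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data, and put
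\[
\lambda=\alpha\lambda_s,\qquad
R(\bb)=\lambda_sP_s(\bb)+\frac{\lambda_d(G-1)}{2}\|\bb\|_2^2,\qquad
\bW=\frac2n\sum_{i=1}^n\varepsilon_i\bx_i.
\]
The next inequality is a known consequence of symmetrization and contraction. A variant of the argument of \citet{MZ} gives it in one step.

\begin{lemma}\label{lem:linear}
For every nonempty compact $B\subset\mathbb{R}^p$ and every nonrandom continuous $a:B\to\mathbb{R}$,
\[
\E\max_{\bbet\in B}\big\{a(\bbet)+\cV(\bbet)-\cV_n(\bbet)\big\}
\le\E\max_{\bbet\in B}\big\{a(\bbet)+\bW^T\bbet\big\}.
\]
\end{lemma}

\begin{proof}
Write $\ell_i(\bbet)=\cL(\bx_i^T\bbet,y_i)/n$, so that $\cV-\cV_n=\sum_i(\E\ell_i-\ell_i)$. Fix $i$, and let the nonrandom point $\bgam$ maximize $a/2+\E\ell_i$ on $B$. Then
\begin{align*}
\E\max_{\bbet}\big\{a(\bbet)+\E\ell_i(\bbet)-\ell_i(\bbet)\big\}
&\le\E\max_{\bbet}\Big\{\frac{a(\bbet)+a(\bgam)}2+\ell_i(\bgam)-\ell_i(\bbet)\Big\}\\
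&\le\E\max_{\bbet,\bbet'}\Big\{\frac{a(\bbet)+a(\bbet')}2+\frac1n\bx_i^T(\bbet'-\bbet)\Big\}\\
&=\E\max_{\bbet}\Big\{a(\bbet)+\frac2n\varepsilon_i\bx_i^T\bbet\Big\}.
\end{align*}
The first line uses the choice of $\bgam$ and then replaces the constant $\E\ell_i(\bgam)$ by $\ell_i(\bgam)$, which does not change the mean. The second is the Lipschitz property. It needs no absolute value because $\bbet$ and $\bbet'$ can be exchanged. The double maximum separates into two maxima, one for each value of $\varepsilon_i$, which gives the third line.

Apply this for $i=1,\dots,n$ in turn. At step $i$, condition on $(y_k,\bx_k,\varepsilon_k)$ for all $k\ne i$ and absorb the other $n-1$ summands into $a$.
\end{proof}

\subsection{Ensemble Consistency}

The following bound does not assume the logistic model.

\begin{prop}\label{prop:mean}
If $\lambda>0$, then for every $\bb\in\mathbb{R}^p$,
\begin{equation}\label{eq:oracle}
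\E\,\cV(\ebet)\le\cV(\bb)+R(\bb)+\frac{3p}{n\lambda^2}\,e^{-n\lambda^2/8}.
\end{equation}
\end{prop}

Under the assumptions of Theorem~\ref{thm:main} we have $R(\bbet^*)\to0$ and $n\lambda^2\ge8\log p$. Taking $\bb=\bbet^*$ gives
\[
\E\,\cE(\ebet)\le R(\bbet^*)+\frac{3}{8\log p},
\]
which proves the theorem when $p\to\infty$. If the model is misspecified and $\bbet^*$ is the best linear approximation, the same bound holds with $\cE(\bbet^*)$ added on the right.

\subsection{Ensemble Consistency Proof}

We prove Proposition~\ref{prop:mean}. Use convexity of $\cV_n+\lambda\|\cdot\|_1$, nonnegativity of the remaining penalties, and optimality against $G$ copies of $\bb$:
\begin{equation}\label{eq:basic}
\cV_n(\ebet)+\lambda\|\ebet\|_1\le\frac1G\cJ(\hbet^1,\dots,\hbet^G)\le\frac1G\cJ(\bb,\dots,\bb)=\cV_n(\bb)+R(\bb).
\end{equation}
For $\bb=\mathbf 0$ the right side is $\log2<1$, so $\ebet$ lies in $B=\{\bbet:\|\bbet\|_1\le1/\lambda\}$. Thus \eqref{eq:basic} and Lemma~\ref{lem:linear} give
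\begin{equation}\label{eq:chain}
\begin{split}
\E\,\cV(\ebet)-\cV(\bb)-R(\bb)
&\le\E\max_{\bbet\in B}\big\{\cV(\bbet)-\cV_n(\bbet)-\lambda\|\bbet\|_1\big\}\\
&\le\E\max_{\bbet\in B}\big\{\bW^T\bbet-\lambda\|\bbet\|_1\big\}
=\frac1\lambda\,\E\big(\|\bW\|_\infty-\lambda\big)_+.
\end{split}
\end{equation}
For $s>0$, condition \eqref{eq:design} gives $\E e^{\pm sW_j}=\E\prod_i\cosh(2sx_{ij}/n)\le e^{2s^2/n}$. Also $v_+\le e^{sv}/(es)$ for all real $v$. Summing over the $2p$ variables $\pm W_j$ and choosing $s=n\mu/4$, we obtain for every $\mu>0$
\begin{equation}\label{eq:tail}
\E\big(\|\bW\|_\infty-\mu\big)_+\le\frac{2p}{es}\,e^{2s^2/n-s\mu}\le\frac{3p}{n\mu}\,e^{-n\mu^2/8}.
\end{equation}
Taking $\mu=\lambda$ proves \eqref{eq:oracle}. \qed

\section{Intercepts and Bounded Dimension}\label{app:rest}

By passing to subsequences, it suffices to prove Theorem~\ref{thm:main} when $p\to\infty$ and when $p$ is constant.

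\subsection{Unpenalized Intercepts}

With intercepts, \eqref{eq:basic} becomes
\begin{equation}\label{eq:basic0}
\cV_n(\bar f)+\lambda\|\ebet\|_1\le\cV_n(f)+R(\bb)+1/n
\qquad\text{for all } f(\bx)=b_0+\bx^T\bb.
\end{equation}
The term $1/n$ is needed only when all labels agree, in which case the left side is $\log(1+1/n)$. Put $u=\lambda\|\ebet\|_1$. We claim that
\begin{equation}\label{eq:intercept}
u\le1,\qquad |\bar\beta_0|\le\log(en)+2u^{1/3}/\lambda.
\end{equation}
This is clear if all labels agree. Otherwise $u\le1$ follows as before, and we may assume $\bar\beta_0\ne0$. Let $q\in[1/n,1)$ be the proportion of indices with $y_i\bar\beta_0<0$. Comparison with the best constant predictor gives
\[
\cV_n(\bar f)+u\le-q\log q-(1-q)\log(1-q)\le q\log(e/q)\le2q^{3/4}.
\]
On those indices use $\cL(v,y)\ge-yv$. By \eqref{eq:design} and Cauchy--Schwarz, $\cV_n(\bar f)\ge q|\bar\beta_0|-\sqrt q\,\|\ebet\|_1$. Hence $|\bar\beta_0|\le\log(en)+u/(\lambda\sqrt q)$, and $u^{2/3}\le2\sqrt q$ gives \eqref{eq:intercept}.

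Now repeat \eqref{eq:chain} with the predictors $(1,\bx_i)$ on the set $[-\rho,\rho]\times B$, where $\rho=\log(en)+2/\lambda$. The new coordinate $W_0=\frac2n\sum_i\varepsilon_i$ adds $\rho\,\E|W_0|\le2\rho/\sqrt n$ to the bound. Therefore
\[
\E\,\cE(\bar f)\le R(\bbet^*)+\frac{3}{8\log p}+\frac1n+\frac{2\log(en)}{\sqrt n}+\sqrt{\frac{2}{\log p}},
\]
which tends to zero when $p\to\infty$.

\subsection{Bounded Dimension}

Let $p$ be constant, so that $\lambda$ has exact order $n^{-1/2}$. Write $\bth$ for the vector of all coefficients, including the intercept if there is one. By \eqref{eq:intercept}, $\bar\bth$ lies in $T=\{\|\bth\|_1\le4/\lambda\}$ for large $n$.

We use a crude likelihood ratio bound; see \citet{CPZ} for sharp ones. In the $\ell_1$ norm, $T$ has a $1/n$-net $N$ with $\log|N|=O(\log n)$, and $\cV_n$ is $1$-Lipschitz by \eqref{eq:design}. For each $\bth$, the likelihood ratio $\exp\{n\cV_n(\bth^*)-n\cV_n(\bth)\}$ has mean one. Summing over $N$ and applying Jensen's inequality gives
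\[
\E\max_{\bth\in T}\{\cV_n(\bth^*)-\cV_n(\bth)\}\le(1+\log|N|)/n\to0.
\]
So $\E u\to0$ by \eqref{eq:basic0}, and then $\lambda\,\E\|\bar\bth\|_1\to0$ by \eqref{eq:intercept}.

We can therefore subtract any fixed multiple $K>0$ of $\lambda\|\bth\|_1$ in \eqref{eq:chain}. Using Lemma~\ref{lem:linear} on $T$, and \eqref{eq:tail} in dimension at most $p+1$ with $\mu=K\lambda$, we get
\[
\E\,\cE(\bar f)\le R(\bbet^*)+\frac1n+K\lambda\,\E\|\bar\bth\|_1+\frac{12(p+1)}{Kn\lambda^2}
\le o(1)+\frac{3(p+1)}{2K\log p}.
\]
Letting $n\to\infty$ and then $K\to\infty$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Finite-Sample Probability Bound}\label{app:prob}

We return to the setting of Appendix~\ref{app:main}, again without assuming the logistic model.

\begin{prop}\label{prop:prob}
Let $t>0$ and $n\lambda^2\ge32\{\log(2p)+t\}$. For each $\bb\in\mathbb{R}^p$, with probability at least $1-e^{-t}$,
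\[
\cE(\ebet)\le2\big[\cE(\bb)+R(\bb)+\lambda\|\bb\|_1\big].
\]
\end{prop}

For $\bb=\bbet^*$ this is the inequality in Appendix~A.2 of CVZ. They assume $\lambda\ge4G\lambda_0$ for a quantity $\lambda_0\ge4\sqrt{2\log(2p)/n}+\sqrt{2t/n}$, which implies our condition. To remove the additive remainder of \eqref{eq:oracle} we use, here only, the convexity argument of \citet{vdG07}.

\begin{proof}
Take any $\Delta>\cE(\bb)+R(\bb)+\lambda\|\bb\|_1$. Put $M=4\Delta/\lambda$, $D=\cV-\cV_n$ and
\[
Z=\max_{\|\bbet-\bb\|_1\le M}\Big\{D(\bbet)-D(\bb)-\frac\lambda2\|\bbet-\bb\|_1\Big\}\ge0.
\]
Since $D(\bb)$ and $\bW$ have mean zero, Lemma~\ref{lem:linear} and \eqref{eq:tail} give
\[
\E Z\le M\,\E\big(\|\bW\|_\infty-\lambda/2\big)_+\le\frac{24p\Delta}{n\lambda^2}e^{-n\lambda^2/32}\le\Delta e^{-t}.
\]
By Markov's inequality, $Z<\Delta$ with probability at least $1-e^{-t}$. Work on this event.

The inequality $\cV_n(\bbet)+\lambda\|\bbet\|_1\le\cV_n(\bb)+R(\bb)$ holds at $\bb$ and at $\ebet$, hence on the segment joining them. Every point of this segment with $\|\bbet-\bb\|_1\le M$ thus satisfies
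\[
\cE(\bbet)+\frac\lambda2\|\bbet-\bb\|_1\le Z+\cE(\bb)+R(\bb)+\lambda\|\bb\|_1<2\Delta=\frac{\lambda M}{2}.
\]
Since $\cE\ge0$, the segment never reaches distance $M$ from $\bb$. The display therefore applies to $\ebet$ and gives $\cE(\ebet)<2\Delta$. Let $\Delta$ decrease to its lower bound.
\end{proof}

\section{Necessity of the Conditions}\label{app:examples}

Each example has no intercepts and a fixed design in which every column has maximum absolute entry one. Both $\lambda_s$ and $\lambda_d$ have exact order $r_n\to0$. We write $A=\frac1n\sum_i|\bx_i^T\ebet|$. Inequality \eqref{eq:basic} holds for each realization of the data, so $\bb$ may depend on the labels.

\subsection{The Ridge Penalty}

Let $\alpha=0$, let $n=p$ be a power of two, let $\bX$ be a Hadamard matrix, and let $\bbet^*=\mathbf e_1$. For fixed $K>0$, the vector $\bb=K\bX^T\by/n$ satisfies $\bX\bb=K\by$ and $\|\bb\|_2=K$, so $R(\bb)\to0$. By Jensen's inequality and \eqref{eq:basic},
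\[
\log(1+e^{-A})\le\cV_n(\ebet)\le\log(1+e^{-K})+o(1).
\]
As $K$ is arbitrary, $A\to\infty$. Each label value has probability at least $S(-1)$, so $\cE(\ebet)\ge S(-1)A-\log2\to\infty$.

The side condition $\lambda_s\ge8G^3\lambda_0/\widetilde M$ that CVZ impose for $\alpha=0$ does not exclude this example. Their definition of $\widetilde M$ gives $\lambda_0\widetilde M\ge\min_{\bbet}\{\cE(\bbet)+\lambda_s\|\bbet\|_2^2\}$. This is at least a constant times $\lambda_s$, because $\cE(\bbet)\ge\cE(\mathbf 0)-\|\bbet\|_2$ and $\cE(\mathbf 0)$ is a positive constant. The side condition thus holds when $\lambda_s/\lambda_0$ is a large constant.

\subsection{A Small Sparsity Penalty}

Let $\mathbf H$ be a Hadamard matrix whose order $m$ is a power of two. Let the columns of $\bX$ be all Kronecker products $\mathbf h\otimes\mathbf s$, where $\mathbf h$ is a column of $\mathbf H$ and $\mathbf s\in\{-1,1\}^m$. Then $n=m^2$, $p=m2^m$ and $r_n^2\sim(\log2)/m$. Take $\bbet^*=\mathbf 0$ and $\lambda_s=1/(5\sqrt m)$.

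Arrange the labels in an $m\times m$ matrix $\mathbf Y$ so that $\by^T(\mathbf h\otimes\mathbf s)=\mathbf h^T\mathbf Y\mathbf s$. For each $\mathbf h$, choose $\mathbf s$ to maximize this quantity. Let $\bb$ have entry $m^{-1/2}$ on these $m$ orthogonal columns and zero elsewhere. Then $R(\bb)\le1/5+o(1)$ and $\|\bX\bb\|_2^2=n$. Moreover,
\[
\frac1n\by^T\bX\bb=\frac1m\sum_{k=1}^m m^{-3/2}\|\mathbf H^T\mathbf Y_{\cdot k}\|_1\to\sqrt{2/\pi}
\]
in probability. Indeed, the $m$ summands are independent, lie in $[0,1]$, and have a common mean that tends to $\sqrt{2/\pi}$ by the central limit theorem.

We have $\cL(v,y)=\log2-yv/2+\log\cosh(v/2)$ and $0\le\log\cosh(v/2)\le v^2/8$. So \eqref{eq:basic} gives
\[
\frac A2\ge\frac1{\sqrt{2\pi}}-\frac18-\frac15-o_P(1),
\]
and the constant on the right exceeds $0.07$. By Jensen's inequality, with probability tending to one,
\[
\cE(\ebet)=\frac1n\sum_{i=1}^n\log\cosh(\bx_i^T\ebet/2)\ge\log\cosh(0.07)>0.
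\]

\subsection{The Unsquared Euclidean Norm}

Let $\delta=r_n^{3/4}$, $\bx_1=(1,\dots,1)^T$, $\bx_i=\delta\mathbf e_1$ for $i\ge2$, and $\bbet^*=\mathbf e_1/\delta$. Then $\|\bbet^*\|_1=\|\bbet^*\|_2=o(1/r_n)$. For $i\ge2$ the true linear predictor is $1$, and model $g$ predicts $v_g=\delta\hat\beta_1^g$. The minimum of $\cJ$ is at most $G\log2$.

If $\alpha<1$, the ridge term forces $v_g=O(r_n^{1/4})$ for every $g$. If $\alpha=1$ and $G\ge2$, the diversity term forces $v_gv_h=O(r_n^{1/2})$ for $g\ne h$. In this second case each $v_g$ also lies between $0$ and the empirical log-odds of $y_2,\dots,y_n$, since otherwise moving it to that interval would lower $\cJ$ (as $\lambda>1/n$). These log-odds tend to $1$ in probability, so the average of the $v_g$ is at most $1/G+o_P(1)$.

In both cases the ensemble's linear predictor stays away from $1$ on $n-1$ observations, and the excess risk does not tend to zero.

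\end{document}
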